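\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ind}[1]{\mathbb I\{#1\}}
\newcommand{\Lp}[2]{\left\|#1\right\|_{L^{#2}}}
\newcommand{\gdir}{\widehat g^{\,\mathrm{dir}}}
\newcommand{\gcf}{\widehat g^{\,\mathrm{cf}}}
\newcommand{\gfo}{\widehat g^{\,\mathrm{fo}}}

\begin{document}

\begin{center}
{\bf\LARGE What controls the error of tail-extrapolated gradients?\\[4pt]
An excess-moment perspective}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
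Li, Qian and Mou estimate the gradient of a best-of-$N$ surrogate from $m\ll N$ rollouts by extrapolating a Gaussian reward tail. They prove that a plug-in estimator has bias $O(\sqrt{\log N}/m)$, that a debiased estimator has bias $O(\sqrt{\log N}/m^k)$ for any fixed $k$, and that both have variance $O(\log N/m)$. We give one short, self-contained proof of all these bounds, for the same estimators. Written in terms of the excesses over the empirical threshold, both estimators are governed by the threshold and four excess moments. The variance then follows from H\"older's inequality, and the bias from one Taylor lemma used twice. No leave-one-out analysis is needed. We also show that the original bounded-score assumption forces the target gradient to vanish, which shortens the proof of the original statements further. Our full argument needs only a fourth moment of the score, and so it covers models with nonzero gradients too.
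\end{abstract}

\section{Introduction}

A language model deployed with best-of-$N$ sampling is judged by the largest of $N$ rewards. Training for this criterion is expensive if every prompt has to be rolled out $N$ times. Building on their Gaussian model for reward tails \cite{LQMa}, Li, Qian and Mou \cite{LQMb} proposed to extrapolate the policy gradient from only $m\ll N$ rollouts. Their main theoretical result is a pair of bias--variance guarantees. Their Theorem~1 concerns the direct plug-in estimator behind Tail-Extrapolated Advantage (TEA), and their Theorem~2 concerns the debiased estimator behind Prefix-TEA.

The proofs in \cite{LQMb}, which are the only ones we know, rest on sixteen appendix lemmas, two corollaries and a proposition. The direct estimator uses the same rollouts to fit the tail and to average the scores, and this dependence is handled by a leave-one-out stability theory for order statistics. The debiased estimator avoids the dependence by cross-fitting, and has a separate analysis. This raises the question:
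\begin{quote}
\textit{Is there one elementary argument that proves both guarantees, whether or not the rollouts are reused?}
\end{quote}
We obtain such an argument by working with the \emph{excesses} of the rewards over the empirical threshold. The advantage is a polynomial in the excess with no constant term, so it is locally Lipschitz in the fitted parameters even though its definition contains an indicator. On a Gaussian tail, the conditional mean of the score is also a polynomial in the excess. Given the fitting rewards, the mean of either plug-in estimator is therefore an explicit smooth function of five statistics. This leads to three contributions.
\begin{itemize}
\item We prove both theorems of \cite{LQMb} from five short lemmas, with the same estimators, rates and uniformity. The proof uses no leave-one-out estimates, spacing bounds, Bernstein inequalities or moving-boundary estimates.
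\item We show that a bounded score, as assumed in \cite{LQMb}, cannot move an exactly Gaussian tail. Under the original hypotheses the target gradient is zero and both biases are exponentially small. Our first three lemmas suffice in that case.
\item So that the simplification does not depend on this degeneracy, we prove both theorems for scores with a bounded fourth moment. The same proof shows that debiasing works without cross-fitting.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and lists the ingredients that we take from it.

\section{Problem setup and tail-based gradient}

\subsection{Reward distribution and tail model}

Fix a prompt $x$, which we mostly omit from the notation. A response $y\sim\pi_\theta(\cdot\mid x)$ has reward $R=R(x,y)$ and score $S=\nabla\log\pi_\theta(y\mid x)$. All gradients are taken in $\theta$. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and let $z_a:=\bar\Phi^{-1}(a)$.

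\begin{assumption}\label{as:tail}
Let $\alpha\in(0,1/2)$. For all $x$ and $\theta$, we have $\E R^4\le M_R$, and $R$ has a density that agrees with that of $\mathcal N(\mu,\sigma^2)$ above the $(1-2\alpha)$-quantile of $R$. Here $\mu=\mu_\theta(x)$ and $\sigma=\sigma_\theta(x)$.
\end{assumption}

The population tail vector is $\eta=(r_\alpha,\mu_\alpha,\sigma_\alpha)$. It consists of the $(1-\alpha)$-quantile $r_\alpha$ of $R$, and the mean and standard deviation of $R$ given $R\ge r_\alpha$. For a standard normal variable we denote this vector by $(z_\alpha,\lambda_\alpha,\sqrt{\delta_\alpha})$. As in \cite{LQMb}, let $N\ge2$, let $c_N\in[0,\sqrt{2\log N}]$ be the expected maximum of $N$ independent standard normals, and put $\widetilde c_N:=(c_N-\lambda_\alpha)/\sqrt{\delta_\alpha}$. The target of estimation is the gradient of the best-of-$N$ surrogate,
\[
g:=\nabla\bigl(\mu_\alpha+\widetilde c_N\sigma_\alpha\bigr).
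\]

\subsection{Policy gradient of the surrogate}

\begin{assumption}\label{as:score}
For all $x$ and $\theta$, the functions $\mu,\sigma$ are differentiable in $\theta$ with $\|\nabla\mu\|,\|\nabla\sigma\|\le G$. The score satisfies $\E\|S\|^4\le G^4$ and the likelihood-ratio identity
\begin{equation}\label{eq:LR}
\nabla\,\P_\theta(R>r)=\E[\Ind{R>r}S],\qquad r\in\mathbb R.
\end{equation}
\end{assumption}

Assumption~2 of \cite{LQMb} implies this one. It contains the derivative bounds and requires $\|S\|\le G$ for all $x,y,\theta$. Hence $|\pi_{\theta+h}/\pi_\theta-1|\le e^{G\|h\|}-1$, and dominated convergence gives \eqref{eq:LR}.

For a tail vector $\eta'=(r',\mu',\sigma')$, the tail-shaped reward of \cite{LQMb} is
\[
\widetilde R_{\eta'}(u):=(u-r')+\frac{\widetilde c_N}{2\sigma'}\bigl((u-\mu')^2-(r'-\mu')^2\bigr).
\]

\begin{lemma}\label{lem:population}
Let $Z:=(R-\mu)/\sigma$ and $\ell(u):=u\nabla\mu+(u^2-1)\nabla\sigma$. Under Assumptions~\ref{as:tail} and~\ref{as:score}:
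\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $Z$ has density $\phi$ on $(z_{2\alpha},\infty)$, $\eta=(\mu+\sigma z_\alpha,\ \mu+\sigma\lambda_\alpha,\ \sigma\sqrt{\delta_\alpha})$, and $g=\nabla\mu+c_N\nabla\sigma$;
\item $\sigma\,\E[S\mid Z]=\ell(Z)$ almost surely on $\{Z>z_{2\alpha}\}$;
\item $g=\alpha^{-1}\E[\Ind{R\ge r_\alpha}\widetilde R_\eta(R)S]$.
\end{enumerate}
\end{lemma}

These identities all appear in \cite{LQMb}. We prove them in Appendix~\ref{app:population}.

\section{Finite-sample gradient estimators}

\subsection{Promptwise guarantees}

\begin{assumption}\label{as:scale}
For all $x$ and $\theta$, we have $\sigma\ge\sigma_{\min}>0$.
\end{assumption}

\paragraph{Direct plug-in estimator.}
Take $n$ independent rollouts $(R_i,S_i)$ and let $q:=\lceil\alpha n\rceil$. Almost surely the rewards are distinct. Let $\hat r$ and $\hat\mu$ be the minimum and the mean of the $q$ largest rewards. Let $\hat\sigma$ be their standard deviation (with divisor $q$), clipped from below at $\varepsilon_\sigma:=\frac12\sqrt{\delta_\alpha}\,\sigma_{\min}$. With $\hat\eta:=(\hat r,\hat\mu,\hat\sigma)$, set
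\begin{equation}\label{eq:base}
\widehat g_n:=\frac1{\alpha n}\sum_{i=1}^n\Ind{R_i'\ge\hat r}\,\widetilde R_{\hat\eta}(R_i')\,S_i'.
\end{equation}
The \emph{direct} estimator $\gdir_n$ takes $(R_i',S_i')=(R_i,S_i)$. The \emph{cross-fitted} estimator $\gcf_n$ takes the $(R_i',S_i')$ from a second, independent batch.

\begin{theorem}\label{thm:direct}
Under Assumptions~\ref{as:tail}--\ref{as:scale}, there are $C$ and $m_0$, depending only on $(\alpha,G,\sigma_{\min},M_R)$, such that for all $x,\theta,N$ and all $m\ge m_0$,
\[
\bigl\|\E\gdir_m-g\bigr\|\le C\frac{\sqrt{\log N}}{m},
\qquad
\E\bigl\|\gdir_m-\E\gdir_m\bigr\|^2\le C\frac{\log N}{m}.
\]
\end{theorem}

\paragraph{Fixed-order debiasing.}
We recall the construction of \cite[Appendix~D.5]{LQMb}. Suppose that $\alpha$ is rational, with denominator $D$ in lowest terms, and fix integers $1\le k\le J$. Put $n:=\lfloor m/2\rfloor$ and, for $1\le j\le J$ and $0\le l<k$,
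\[
\rho_j:=\frac12+\frac{j}{2(J+1)},\qquad
n_j:=D\Bigl\lfloor\frac{\rho_jn}{D}\Bigr\rfloor,\qquad
\mathsf V_{lj}:=\Bigl(\frac n{n_j}\Bigr)^{l}.
\]
The weights and the estimator are
\[
w:=\mathsf V^\top(\mathsf V\mathsf V^\top)^{-1}(1,0,\dots,0)^\top,
\qquad
\gfo_{m,k,J}:=\sum_{j=1}^Jw_j\,\gcf_{n_j},
\]
where $\gcf_{n_j}$ uses the first $n_j$ rollouts of each of two independent batches of size $n$. As $n\to\infty$, the matrix $\mathsf V$ tends to the Vandermonde matrix $(\rho_j^{-l})$, which has rank $k$. For large $n$, the weights are therefore well defined and bounded. Since $\mathsf Vw=(1,0,\dots,0)^\top$,
\begin{equation}\label{eq:weights}
\sum_j|w_j|=O(1),\qquad \sum_jw_j=1,\qquad \sum_jw_jn_j^{-l}=0\quad(1\le l<k).
\end{equation}
Moreover $\alpha n_j\in\mathbb Z$, and $n_j\ge n/2$ for large $n$.

\begin{theorem}\label{thm:fo}
Under Assumptions~\ref{as:tail}--\ref{as:scale}, with $\alpha$ rational and $1\le k\le J$, there are $C$ and $m_0$, depending only on $(\alpha,G,\sigma_{\min},M_R,k,J)$, such that for all $x,\theta,N$ and all $m\ge m_0$,
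\[
\bigl\|\E\gfo_{m,k,J}-g\bigr\|\le C\frac{\sqrt{\log N}}{m^k},
\qquad
\E\bigl\|\gfo_{m,k,J}-\E\gfo_{m,k,J}\bigr\|^2\le C\frac{\log N}{m}.
\]
The same bounds hold for $\sum_jw_j\gdir_{n_j}$, formed with $n=m$ from prefixes of a single batch.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:finite}. Assumptions~\ref{as:tail} and~\ref{as:scale} are those of \cite{LQMb}, and Assumption~\ref{as:score} is weaker than theirs. These results therefore contain Theorems~1 and~2 of that paper.

\subsection{Implication of a bounded score}

Under the original hypotheses, the bias bounds hold for a simpler reason.

\begin{proposition}\label{prop:bounded}
Suppose that Assumptions~\ref{as:tail}--\ref{as:scale} hold and that $\|S\|\le G$. Then $\nabla\mu=\nabla\sigma=g=0$. For $m\ge m_0$, the biases in Theorems~\ref{thm:direct} and~\ref{thm:fo} are at most $C\sqrt{\log N}\,e^{-cm}$, where $c>0$ depends only on $\alpha$, and $C,m_0$ have the same dependence as in those theorems.
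\end{proposition}

The proof is in Appendix~\ref{app:bounded}. A reader who wants only the statements of \cite{LQMb} can stop there.

\begin{remark}
Our assumptions do not force $g$ to vanish. The model $y\sim\mathcal N(\sin\theta,1)$, $R=y$ satisfies all three, and it has $g=\cos\theta$. Proposition~\ref{prop:bounded} concerns the hypotheses of the theory in \cite{LQMb}, and has no bearing on the experiments there.
\end{remark}

\section{Discussion}

We derived the guarantees behind TEA and Prefix-TEA from two properties of the threshold and the excess moments. These statistics concentrate at rate $n^{-1/2}$ in every $L^p$, which gives the variance. Their mixed moments have expansions in $1/n$ and $q/n$, which gives the bias. Reusing the rollouts changes only the smooth function to which these properties are applied. Two directions remain open here.
\begin{itemize}
\item The advantages implemented in \cite{LQMb} are truncated at zero and then centered. Neither their theorems nor ours cover these steps, and it would be useful to quantify their effect.
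\item An exactly Gaussian tail is an idealization. Bounds that degrade gradually under an approximate tail model could accommodate bounded scores and nonzero gradients together.
\end{itemize}

\begin{thebibliography}{LQM26b}

\bibitem[BCP+22]{Bedi}
A.~S. Bedi, S.~Chakraborty, A.~Parayil, B.~Sadler, P.~Tokekar, and A.~Koppel.
On the hidden biases of policy mirror ascent in continuous action spaces.
arXiv:2201.12332, 2022.

\bibitem[Bje77]{Bjerve}
S.~Bjerve.
Error bounds for linear combinations of order statistics.
\emph{Annals of Statistics}, 5:357--369, 1977.

\bibitem[Cra46]{Cramer}
H.~Cram\'er.
\emph{Mathematical Methods of Statistics}.
Princeton University Press, 1946.

\bibitem[DJ54]{DJ}
F.~N. David and N.~L. Johnson.
Statistical treatment of censored data. Part I. Fundamental formulae.
\emph{Biometrika}, 41:228--240, 1954.

\bibitem[DN03]{DN}
H.~A. David and H.~N. Nagaraja.
\emph{Order Statistics}, third edition.
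Wiley, 2003.

\bibitem[HL09]{HL}
L.~J. Hong and G.~Liu.
Simulating sensitivities of conditional value at risk.
\emph{Management Science}, 55:281--293, 2009.

\bibitem[Hur76]{Hurt}
J.~Hurt.
Asymptotic expansions of functions of statistics.
\emph{Aplikace matematiky}, 21:444--456, 1976.

\bibitem[LQM26a]{LQMa}
M.~Li, J.~Qian, and W.~Mou.
Predicting and improving test-time scaling laws via reward tail-guided search.
arXiv:2602.01485, 2026.

\bibitem[LQM26b]{LQMb}
M.~Li, J.~Qian, and W.~Mou.
What should post-training optimize? A test-time scaling law perspective.
arXiv:2605.10716, 2026.

\bibitem[PKM+26]{OrderGrad}
P.~Parmas, Y.~Kim, K.~Matsutani, S.~Takashiro, S.~Nishimori, T.~Kojima, Y.~Iwasawa, and Y.~Matsuo.
OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation.
arXiv:2606.06096, 2026.

\bibitem[SGO71]{SGO}
W.~R. Schucany, H.~L. Gray, and D.~B. Owen.
On bias reduction in estimation.
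\emph{Journal of the American Statistical Association}, 66:524--533, 1971.

\bibitem[TGM15]{TGM}
A.~Tamar, Y.~Glassner, and S.~Mannor.
Optimizing the CVaR via sampling.
In \emph{AAAI}, 2015. arXiv:1404.3862.

\end{thebibliography}

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Gradients of tail objectives.}
The linear term of $\widetilde R$ gives the upper-tail version of the conditional value-at-risk gradient estimator of \cite{TGM}. Building on \cite{HL}, that paper bounds its bias by $O(m^{-1/2})$ without a parametric tail. OrderGrad \cite{OrderGrad} gives unbiased gradients of order-statistic objectives whose group size does not exceed the batch size, which excludes $m\ll N$. It is well known that Gaussian policies have unbounded scores; see, for example, \cite{Bedi}. Proposition~\ref{prop:bounded} carries this observation over to an arbitrary policy whose reward has a Gaussian tail.

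\paragraph{Bias expansions.}
Lemma~\ref{lem:transfer} is a form of the classical delta method for moments \cite{Cramer,Hurt}. Expanding order statistics through their beta representation is the method of \cite{DJ}, and conditioning on the trimming points is familiar from trimmed means \cite{Bjerve}. The weights in \eqref{eq:weights} form a generalized jackknife \cite{SGO}. We claim no novelty for these tools.

\paragraph{The original analysis.}
The estimators and the rates are due to \cite{LQMb}. Their proof of Theorem~2 already uses the score formula in Lemma~\ref{lem:population}(b), conditioning on the threshold, beta moments, and Taylor expansion, and we keep these ingredients. Our argument differs in three places. First, H\"older's inequality bounds the plug-in error without any independence. Second, we apply the score formula to the direct estimator as well, at the price of tracking two more excess moments. Together these steps remove the leave-one-out theory and the separate first-order analysis, and Theorem~\ref{thm:direct} becomes the case $k=1$ of a common expansion. Third, we expand raw moments, which have a closed form given the threshold. This removes the conditionally centered error vector and its reconstruction map. No result of \cite{LQMb} is assumed below.

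\section{Proofs for the population gradient}\label{app:population}

\begin{proof}[Proof of Lemma~\ref{lem:population}]
The Gaussian part of the density has mass $2\alpha$, so it begins at $\mu+\sigma z_{2\alpha}$. Since $z_\alpha>z_{2\alpha}$, part (a) follows.

Fix $u>z_{2\alpha}$ and put $r:=\mu+\sigma u$. By continuity, $r$ lies in the Gaussian part for all $\theta'$ near $\theta$, so $\P_{\theta'}(R>r)=\bar\Phi((r-\mu_{\theta'})/\sigma_{\theta'})$. Differentiating and using \eqref{eq:LR} gives
\begin{equation}\label{eq:tailscore}
\sigma\,\E[\Ind{Z>u}S]=(\nabla\mu+u\nabla\sigma)\phi(u)=\int_u^\infty\ell(v)\phi(v)\,dv .
\end{equation}
This holds for every $u>z_{2\alpha}$, which proves (b).

For (c), write
\[
\Ind{R\ge r_\alpha}\widetilde R_\eta(R)
=\sigma\int_{z_\alpha}^\infty\Bigl(1+\widetilde c_N\frac{u-\lambda_\alpha}{\sqrt{\delta_\alpha}}\Bigr)\Ind{Z>u}\,du .
\]
The density $\phi/\alpha$ on $(z_\alpha,\infty)$ has mean $\lambda_\alpha$ and variance $\delta_\alpha$. By Fubini's theorem and \eqref{eq:tailscore}, the right side of (c) is therefore
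\[
\int_{z_\alpha}^\infty\Bigl(1+\widetilde c_N\frac{u-\lambda_\alpha}{\sqrt{\delta_\alpha}}\Bigr)(\nabla\mu+u\nabla\sigma)\frac{\phi(u)}\alpha\,du
=\nabla\mu+\bigl(\lambda_\alpha+\widetilde c_N\sqrt{\delta_\alpha}\bigr)\nabla\sigma=g.\qedhere
\]
\end{proof}

\section{Proofs for finite-sample gradient estimators}\label{app:finite}

\subsection{Common notation}

Assumptions~\ref{as:tail}--\ref{as:scale} are in force throughout, and $\widehat g_n$ stands for either $\gdir_n$ or $\gcf_n$. Every $O(\cdot)$ bound holds for $n\ge n_0$. The threshold $n_0$, the implied constants and the constants $C$ depend only on $(\alpha,G,\sigma_{\min},M_R)$ and on the fixed orders involved, such as $p,k,J$. They never depend on $x$, $\theta$ or $N$. We write $\Lp Yp:=(\E\|Y\|^p)^{1/p}$ and $\kappa:=\sqrt{\log N}$, so that $1+|\widetilde c_N|+\|g\|=O(\kappa)$.

We use three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
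\item \emph{Hoeffding's inequality.} A binomial variable with $n$ trials exceeds its mean by at least $nv$ with probability at most $e^{-2nv^2}$, and likewise for the lower tail.
\item \emph{The Marcinkiewicz--Zygmund inequality.} For i.i.d.\ real $Y_i$ and $p\ge2$, we have $\Lp{\frac1n\sum_iY_i-\E Y_1}p\le C_p\Lp{Y_1}p/\sqrt n$.
\item \emph{Order statistics} \cite[Chapter~2]{DN}. Let $\hat z$ be the $q$-th largest of $n$ i.i.d.\ variables with a density and survival function $\bar F$. Then $\bar F(\hat z)$ is the $q$-th smallest of $n$ independent uniforms, with law $\mathrm{Beta}(q,n-q+1)$. Given $\hat z=u$, the $q-1$ larger variables are, up to order, i.i.d.\ from the original law conditioned to exceed $u$.
\end{enumerate}

Since $\mu_\alpha^2+\sigma_\alpha^2=\E[R^2\mid R\ge r_\alpha]\le\sqrt{M_R}/\alpha$, Lemma~\ref{lem:population}(a) gives $|\mu|+\sigma=O(1)$. With $\sigma\ge\sigma_{\min}$, this gives $\E Z^4=O(1)$. The upper tail of $Z$ is standard normal, so $\Lp{Z_+}p=O(1)$ for every $p$.

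Let $Z_i,Z_i',\hat z$ be the images of $R_i,R_i',\hat r$ under $r\mapsto(r-\mu)/\sigma$. For $j\ge1$, define the empirical and Gaussian \emph{excess moments}
\[
\hat e_j:=\frac1q\sum_{i=1}^n(Z_i-\hat z)_+^j,
\qquad
e_j(u):=\frac1{\bar\Phi(u)}\int_0^\infty v^j\phi(u+v)\,dv .
\]
Each $e_j$ is a fixed smooth function on $\mathbb R$. Put
\[
T_n:=(\hat z,\hat e_1,\dots,\hat e_4),\qquad
t^*:=\bigl(z_\alpha,e_1(z_\alpha),\dots,e_4(z_\alpha)\bigr).
\]
For $t=(t_0,\dots,t_4)\in\mathbb R^5$, let $s(t):=\max\{t_2-t_1^2,\ \varepsilon_\sigma^2/\sigma^2\}^{1/2}$ and
\[
A(t,u):=(u-t_0)_++\frac{\widetilde c_N}{2s(t)}\Bigl((u-t_0)_+^2-2t_1(u-t_0)_+\Bigr).
\]
Then $\hat\mu=\hat r+\sigma\hat e_1$ and $\hat\sigma=\sigma s(T_n)$. Also $s(t^*)=\sqrt{\delta_\alpha}$, because $t_2^*-(t_1^*)^2=\delta_\alpha$ and $\varepsilon_\sigma^2/\sigma^2\le\delta_\alpha/4$. Thus \eqref{eq:base} and Lemma~\ref{lem:population}(c) become
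\begin{equation}\label{eq:rep}
\widehat g_n=\frac{\sigma}{\alpha n}\sum_{i=1}^nA(T_n,Z_i')S_i',
\qquad
g=\frac\sigma\alpha\,\E[A(t^*,Z)S].
\end{equation}

Finally, let $U_n:=\bar F(\hat z)$, where $\bar F$ is the survival function of $Z$, and let $\mathcal E_n:=\{|U_n-\alpha|\le\alpha/2\}$. On $\mathcal E_n$ we have $U_n<2\alpha$, so $\hat z>z_{2\alpha}$ and $\hat z=\bar\Phi^{-1}(U_n)$.

\subsection{Empirical upper-tail statistics}

\begin{lemma}\label{lem:conc}
We have $\P(\mathcal E_n^c)\le2e^{-\alpha^2n/2}$. For every $p\ge2$, both $\Lp{U_n-\alpha}p$ and $\Lp{T_n-t^*}p$ are $O(n^{-1/2})$.
\end{lemma}

\begin{proof}
If $U_n>\alpha+v$, then fewer than $\alpha n$ of the uniforms in (F3) lie below $\alpha+v$. If $U_n<\alpha-v$, then at least $\alpha n$ of them lie below $\alpha-v$. Hence (F1) gives $\P(|U_n-\alpha|>v)\le2e^{-2nv^2}$ for all $v>0$. This proves the claims about $\mathcal E_n$ and $U_n$.

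If $|\hat z|>v$, then at least $\min\{q,n-q+1\}=q$ of the $|Z_i|$ exceed $v$. For $v\ge v_0:=(2^{1/\alpha}\E Z^4)^{1/4}$, a union bound and Markov's inequality give
\[
\P(|\hat z|>v)\le2^n(\E Z^4/v^4)^{\alpha n}=(v_0/v)^{4\alpha n}.
\]
Thus $\Lp{\hat z}{2p}=O(1)$ once $\alpha n\ge p$. Since $\bar\Phi^{-1}$ is Lipschitz on $[\alpha/2,3\alpha/2]$,
\[
\Lp{\hat z-z_\alpha}p\le C\Lp{U_n-\alpha}p+\Lp{\hat z-z_\alpha}{2p}\P(\mathcal E_n^c)^{1/(2p)}=O(n^{-1/2}).
\]

For the excess moments, use
\[
\bigl|(Z_i-\hat z)_+^j-(Z_i-z_\alpha)_+^j\bigr|
\le j\,|\hat z-z_\alpha|\,\bigl((Z_i)_++|\hat z|+|z_\alpha|\bigr)^{j-1}.
\]
The right side is $O(n^{-1/2})$ in $L^p$ by the Cauchy--Schwarz inequality. By (F2), the average $\frac1n\sum_i(Z_i-z_\alpha)_+^j$ is within $O(n^{-1/2})$ of $\alpha e_j(z_\alpha)$ in $L^p$. As $n/q=1/\alpha+O(1/n)$, we get $\Lp{\hat e_j-e_j(z_\alpha)}p=O(n^{-1/2})$.
\end{proof}

\subsection{Mean-squared error and the variance bounds}\label{app:mse}

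\begin{lemma}\label{lem:mse}
We have $\Lp{\widehat g_n-g}2=O(\kappa n^{-1/2})$. In particular, $\Lp{\widehat g_n}2=O(\kappa)$.
\end{lemma}

\begin{proof}
Replace $T_n$ by $t^*$ in \eqref{eq:rep}. The result is an average of $n$ i.i.d.\ vectors with mean $g$. Each has $L^2$ norm at most $C\Lp{A(t^*,Z)}4\Lp S4=O(\kappa)$, so the average is within $O(\kappa n^{-1/2})$ of $g$ in $L^2$.

It remains to bound the cost of the replacement. The function $(u-t_0)_+$ is $1$-Lipschitz in $t_0$ and is at most $u_++|t_0|$. Since $\sigma=O(1)$, the function $v\mapsto\max\{v,\varepsilon_\sigma^2/\sigma^2\}^{-1/2}$ is bounded and Lipschitz on $\mathbb R$, with $O(1)$ constants. Hence, for all $t$ and $u$,
\[
|A(t,u)-A(t^*,u)|\le C\kappa\,\|t-t^*\|\,(1+\|t\|+u_+)^3 .
\]
H\"older's inequality and Lemma~\ref{lem:conc} now give, for each $i$,
\[
\Lp{\bigl(A(T_n,Z_i')-A(t^*,Z_i')\bigr)S_i'}2
\le C\kappa\Lp{T_n-t^*}8\,\Lp{1+\|T_n\|+(Z_i')_+}{24}^3\,\Lp{S}4
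=O(\kappa n^{-1/2}).
\]
This holds whatever the dependence between $T_n$ and $(Z_i',S_i')$. Averaging over $i$ completes the proof.
\end{proof}

Variance is at most mean-squared error, so Lemma~\ref{lem:mse} proves the variance bound in Theorem~\ref{thm:direct}. It also proves the one in Theorem~\ref{thm:fo}, because \eqref{eq:weights} gives
\[
\Bigl\|\sum_jw_j\widehat g_{n_j}-g\Bigr\|_{L^2}
\le\sum_j|w_j|\Lp{\widehat g_{n_j}-g}2=O(\kappa m^{-1/2}).
\]

\subsection{The conditional mean and proof of Proposition~\ref{prop:bounded}}\label{app:bounded}

For $v\ge0$, the product of $A(t,t_0+v)$ and $\ell(t_0+v)$ is a polynomial in $v$ with no constant term:
\[
A(t,t_0+v)\,\ell(t_0+v)=\sum_{j=1}^4b_j(t)v^j .
\]
Each $b_j(t)$ is a polynomial in $t_0$, $t_1$ and $1/s(t)$, with vector coefficients of size $O(\kappa)$. Let $Y_n:=\E[\widehat g_n\mid Z_1,\dots,Z_n]$. Only terms with $Z_i'>\hat z$ contribute to \eqref{eq:rep}. On the event $\{\hat z>z_{2\alpha}\}$, Lemma~\ref{lem:population}(b) therefore lets us replace $\sigma S_i'$ by $\ell(Z_i')$ when computing $Y_n$. On this event we obtain
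\begin{equation}\label{eq:cond}
Y_n^{\mathrm{dir}}=\frac{q}{\alpha n}\sum_{j=1}^4b_j(T_n)\,\hat e_j,
\qquad
Y_n^{\mathrm{cf}}=\frac{\bar\Phi(\hat z)}{\alpha}\sum_{j=1}^4b_j(T_n)\,e_j(\hat z).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
If $\|S\|\le G$, then Lemma~\ref{lem:population}(b) shows that the polynomial $\ell$ is bounded on a half-line. Its quadratic and linear coefficients $\nabla\sigma$ and $\nabla\mu$ must vanish, so $\ell=0$ and $g=0$. By \eqref{eq:cond}, $Y_n=0$ on $\mathcal E_n$. Lemmas~\ref{lem:conc} and~\ref{lem:mse} give
\[
\|\E\widehat g_n-g\|=\|\E[Y_n\mathbb I_{\mathcal E_n^c}]\|
\le\Lp{\widehat g_n}2\,\P(\mathcal E_n^c)^{1/2}=O\bigl(\kappa e^{-\alpha^2n/4}\bigr).
\]
For the debiased estimators, use $\sum_j|w_j|=O(1)$ and $n_j\ge n/2$.
\end{proof}

Together with Appendix~\ref{app:mse}, this proves Theorems~1 and~2 of \cite{LQMb} under their original hypotheses. We now prove the bias bounds without assuming that the score is bounded.

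\subsection{Auxiliary results for the bias expansion}

Let $h_n:=(1/n,\ q/n-\alpha)$, so that $\|h_n\|\le2/n$. Call a sequence $a_n$ of scalars or vectors \emph{expandable} if, for every $k\ge1$,
\[
a_n=P_k(h_n)+O(n^{-k})
\]
for some polynomial $P_k$ of degree less than $k$, whose coefficients are $O(1)$ and do not depend on $n$. Products of expandable sequences are expandable, because monomials of degree at least $k$ in $h_n$ are $O(n^{-k})$. So are linear combinations with fixed $O(1)$ coefficients. For fixed $i\ge0$, the sequences $q/n$, $1/q$ and $(q+i)/(n+1+i)$ are expandable, since they are rational functions of $h_n$ whose denominators do not vanish at the origin.

\begin{lemma}\label{lem:transfer}
Let $W_n$ be random vectors in $\mathbb R^d$, $d\le5$, whose mixed moments are all expandable. Suppose that $\Lp{W_n-\omega}p=O(n^{-1/2})$ for every $p$, where $\omega=O(1)$. Let $B$ be a ball centered at $\omega$ with radius depending only on $\alpha$. Let $f$ be smooth on $B$, with derivatives of each order $\ge0$ of size $O(1)$. If $\Lp{\xi_n}2=O(1)$ and $\xi_n=f(W_n)$ on $\{W_n\in B\}$, then $\E\xi_n$ is expandable.
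\end{lemma}

\begin{proof}
Fix $k$, and let $Q$ be the Taylor polynomial of $f$ at $\omega$ of degree $2k-1$. Markov's inequality with $p=4k$ gives $\P(W_n\notin B)=O(n^{-2k})$. Therefore
\[
\E\|\xi_n-Q(W_n)\|
\le C\,\E\|W_n-\omega\|^{2k}+\Lp{\xi_n-Q(W_n)}2\,\P(W_n\notin B)^{1/2}=O(n^{-k}).
\]
Finally, $\E Q(W_n)$ is expandable, being a combination of mixed moments of $W_n$ with $O(1)$ coefficients.
\end{proof}

\begin{lemma}\label{lem:expansion}
The sequence $\E\widehat g_n/\kappa$ is expandable, and each of its polynomials $P_k$ has constant term $g/\kappa$.
\end{lemma}

\begin{proof}
\emph{Threshold.}
The beta moments $\E U_n^d=\prod_{i=0}^{d-1}\frac{q+i}{n+1+i}$ are expandable. Let $\psi$ be a fixed smooth function on $\mathbb R$. By Lemma~\ref{lem:conc}, we may apply Lemma~\ref{lem:transfer} with $W_n=U_n$, $B=[\alpha/2,3\alpha/2]$ and $f=\psi\circ\bar\Phi^{-1}$. It shows that $\E[\psi(\hat z)\mathbb I_{\mathcal E_n}]$ is expandable.

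\emph{Excess moments.}
On $\mathcal E_n$, (F3) says that given $\hat z$, the $q-1$ positive excesses are, up to order, i.i.d.\ with moments $e_j(\hat z)$. Multiply out the sums in $\hat e_{j_1}\cdots\hat e_{j_d}$, and group the terms according to which indices coincide. On $\mathcal E_n$ this gives
\[
\E[\hat z^{a}\,\hat e_{j_1}\cdots\hat e_{j_d}\mid\hat z]
=\sum_{\Pi}\frac{(q-1)(q-2)\cdots(q-|\Pi|)}{q^d}\ \hat z^{a}\prod_{I\in\Pi}e_{j(I)}(\hat z),
\]
where $\Pi$ runs over the partitions of $\{1,\dots,d\}$ and $j(I):=\sum_{l\in I}j_l$. Each term is a polynomial in $1/q$ times a fixed smooth function of $\hat z$. By the first step, $\E[\hat z^a\hat e_{j_1}\cdots\hat e_{j_d}\mathbb I_{\mathcal E_n}]$ is expandable. The contribution of $\mathcal E_n^c$ is exponentially small, by Lemma~\ref{lem:conc} and the Cauchy--Schwarz inequality. Hence all mixed moments of $T_n$ are expandable.

\emph{Estimator.}
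Choose a ball $B$ around $t^*$, with radius depending only on $\alpha$, on which $t_0>z_{2\alpha}$ and $t_2-t_1^2\ge\delta_\alpha/2$. The clipping in $s(t)$ is inactive on $B$, so each $b_j/\kappa$ is smooth there, with $O(1)$ derivatives. Formula \eqref{eq:cond} holds on $\{T_n\in B\}$, and $\Lp{Y_n}2=O(\kappa)$ by Lemma~\ref{lem:mse}. Thus Lemma~\ref{lem:transfer} applies, with $W_n=T_n$, to
\[
\xi_n=Y_n^{\mathrm{cf}}/\kappa
\qquad\text{and to}\qquad
\xi_n=\frac{\alpha n}{q}\,Y_n^{\mathrm{dir}}/\kappa .
\]
Since $q/n$ is expandable, $\E\widehat g_n/\kappa=\E Y_n/\kappa$ is expandable in both cases. Its limit is $P_k(0)$, and Lemma~\ref{lem:mse} shows that this limit is $g/\kappa$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:direct} and~\ref{thm:fo}}

\begin{proof}
The variance bounds were proved in Appendix~\ref{app:mse}. Lemma~\ref{lem:expansion} with $k=1$ gives $\E\gdir_m=g+O(\kappa/m)$, which completes Theorem~\ref{thm:direct}.

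For Theorem~\ref{thm:fo}, the integrality of $\alpha n_j$ gives $h_{n_j}=(1/n_j,0)$. By Lemma~\ref{lem:expansion}, there are vectors $a_1,\dots,a_{k-1}$, independent of $j$, such that
\[
\E\widehat g_{n_j}=g+\sum_{l=1}^{k-1}a_ln_j^{-l}+O(\kappa n_j^{-k}).
\]
Multiply by $w_j$ and sum over $j$. By \eqref{eq:weights} and $n_j\ge n/2$, the result is $g+O(\kappa m^{-k})$. This applies to both $\gcf$ and $\gdir$.
\end{proof}

\begin{remark}[Clipped scores]
The theorems concern the true score, but \cite{LQMb} mentions clipping in practice. Theorem~\ref{thm:direct} remains true if $S$ is any function of $y$ with $\|S\|\le G$, and $g$ is \emph{defined} by Lemma~\ref{lem:population}(c). The proof of Lemma~\ref{lem:mse} is unchanged. For the bias, write \eqref{eq:rep} as
\[
\gdir_n=\kappa\sum_{j=1}^2\beta_j(T_n)V_j,\qquad V_j:=\frac1n\sum_i(Z_i-\hat z)_+^jS_i,
\]
where $\kappa\beta_j(t)$ is the coefficient of $(u-t_0)_+^j$ in $\sigma A(t,u)/\alpha$. The estimates in Lemmas~\ref{lem:conc} and~\ref{lem:mse} show that $\beta_j(T_n)$ and $V_j$ have variance $O(1/n)$, so their covariance is $O(1/n)$. Lemma~\ref{lem:transfer} gives $\E\beta_j(T_n)=\beta_j(t^*)+O(1/n)$, since the moments of $T_n$ do not involve $S$.

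Let $\nu_j(u):=\E[(Z-u)_+^jS]$. Its derivatives $\nu_1'(u)=-\E[\Ind{Z>u}S]$ and $\nu_2'=-2\nu_1$ are Lipschitz on $(z_{2\alpha},\infty)$. On $\mathcal E_n$, (F3) gives
\[
\E[V_j\mid\hat z]=\frac{q-1}{nU_n}\,\nu_j\bigl(\bar\Phi^{-1}(U_n)\bigr).
\]
Both $\E(U_n-\alpha)$ and $\E(U_n-\alpha)^2$ are $O(1/n)$, and $\mathcal E_n^c$ contributes an exponentially small term. A first-order expansion at $U_n=\alpha$ therefore gives $\E V_j=\nu_j(z_\alpha)+O(1/n)$. As $g=\kappa\sum_j\beta_j(t^*)\nu_j(z_\alpha)$, the bias is $O(\kappa/n)$. For Theorem~\ref{thm:fo}, both the original proof and ours use the true score.
\end{remark}

\end{document}
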